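\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Analysis of Occupancy Estimation\\ for Policy Space Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy space compression replaces a large policy space by $K$ representatives. Molaei, Restelli, Metelli and Papini asked how many samples are needed to estimate the state-action distribution of each representative, in total variation or in exponentiated $2$-R\'enyi divergence. We prove lower bounds for this problem and give estimators that attain them. With a generative model, $S$ states, $A$ actions and discount $\gamma$, a small R\'enyi error $\eps$ at confidence $1-\delta$ costs
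\[
\frac{S}{\eps}\cdot\frac{\ln(S/\delta)}{\ln S}\cdot\sum_{t\ge1}\gamma^t\min\{K,A^t,SA\}
\]
samples, up to absolute constants. We also determine the rate in total variation, up to constants away from $\gamma^2A=1$. For fixed $\gamma$ and $A$ and many policies, neither rate is quadratic in $S$. With $\beta=\ln(1/\gamma)/\ln A$, the exponent of $S$ is $\max\{2-\beta,1\}$ for R\'enyi divergence and $\max\{2-2\beta,1\}$ for total variation. The two problems thus have different phase transitions, at $\gamma A=1$ and at $\gamma^2A=1$. Finally, we find the optimal R\'enyi rate for a single trajectory of a reversible chain with a given spectral gap.
\end{abstract}

\section{Introduction}

A reinforcement learning agent that searches a finite set of policies can reuse the data of one policy to evaluate the others by importance sampling \cite{papini}. The quality of this reuse is governed by the $2$-R\'enyi divergence. Mutti, Del Col and Restelli \cite{mutti} therefore proposed to compress a policy space into $K$ representatives whose state-action distributions, or occupancies, cover all the others in that divergence.

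Molaei, Restelli, Metelli and Papini \cite{molaei} isolated a statistical question within this program: how many samples does it take to estimate the occupancy of each representative? Write $H=1/(1-\gamma)$ and $L=\ln(1/\delta)$. For a generative model they obtain order $\gamma^2S^2AH^2L/\sigma^2$ for total variation error $\sigma$. For a R\'enyi threshold $1+\eps\le2$ they state a range from $\gamma^2S^3AH^2L/\eps$ to $\gamma^2S^3AH^2L/\eps^2$. Both ends come from substituting a converted threshold into a sufficient sample size, so the minimax cost was left open.

The closest other results concern reward-free exploration, which needs a number of episodes quadratic in $S$ when the horizon is at least logarithmic in $S$ \cite{jin}; see \cite{li,ridel} for later developments. Multiple-policy evaluation has been studied for one reward \cite{chen} and, with instance-dependent bounds, for sets of rewards \cite{russo}. These works control additive errors, which do not bound a R\'enyi divergence. For independent samples, Mourtada \cite{mourtada} and Louati \cite{louati} found the high-probability minimax rates in Kullback--Leibler and $\chi^2$ divergence, with the estimate in the second argument. In \cite{molaei} it is in the first. For reversible chains, Hsu et al.\ \cite{hsu} obtain relative accuracy at a cost that grows with the inverse of the smallest stationary probability.

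Our goal is to determine how far the bounds of \cite{molaei} can be improved. For long horizons the answers are
\[
\frac{H\min\{K,SA\}\,(S+L)}{\sigma^2}
\qquad\text{and}\qquad
\frac{H\min\{K,SA\}\,S}{\eps}\Big(1+\frac{L}{\ln S}\Big).
\]
The second is below even the lower end of the range in \cite{molaei}, by a factor of order at least $SH$. For a fixed discount, a further power of $S$ can be saved, and we identify that power exactly.

Several ingredients are borrowed. Our sampler is a trajectory tree \cite{kearns} in which equal states are merged. Our hard instances build on the trees of \cite{jin} and the self-loops of \cite{azar}. Changes of measure on a rare symbol appear in \cite{mourtada,louati}, and the threshold $\gamma^2A=1$ also occurs in open-loop planning \cite{bubeck}. The R\'enyi estimator is a variant of the median of means \cite{ny}.

Sections \ref{s:prelim} and \ref{s:problem} give the tools and the problem. Section \ref{s:range} finds the thresholds at which samples are needed. Section \ref{s:tv} treats total variation, and Section \ref{s:renyi} treats R\'enyi divergence and compares the two.

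\section{Preliminaries}\label{s:prelim}

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\subsection{Controlled Markov Processes and Divergences}

A controlled Markov process has $S\ge2$ states, $A\ge2$ actions, a transition model $P$, an initial distribution $\mu$ and a discount $\gamma\in(0,1)$. We are given stationary policies $\pi_1,\dots,\pi_K$, with occupancies
\[
d_k(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob(s_t=s\mid\pi_k),\qquad d_k(s,a)=d_k(s)\pi_k(a|s).
\]
An absorbing state that is entered at time $\tau\le\infty$ has occupancy $\E\gamma^\tau$. The two divergences are
\[
D_{TV}(q\|p)=\tfrac12\|q-p\|_1,\qquad
D_2(q\|p)=\sum_i\frac{q_i^2}{p_i}=1+\sum_i\frac{(q_i-p_i)^2}{p_i}.
\]
Neither increases under marginalization, and neither changes when both state distributions are multiplied by the known $\pi_k(a|s)$. It therefore suffices to work with state occupancies. We write
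\[
W=\min\{K,SA\},\qquad w_t=\min\{A^t,W\},\qquad t_*=\min\{t\ge1:A^t\ge W\}.
\]

\subsection{Shared Rollouts}

A \emph{query} to the generative model at $(s,a)$ returns a fresh draw from $P(\cdot|s,a)$.

\begin{lemma}\label{l:rollout}
With at most $\sum_{t=1}^Tw_t$ queries one can generate $K$ trajectories $(s_0^k,\dots,s_T^k)$ such that the $k$-th has the law of a trajectory of $\pi_k$.
\end{lemma}

\begin{proof}
Start all policies from one draw of $\mu$. At each step, let every policy draw its action, query each distinct state-action pair once, and give the answer to all policies at that pair. Each trajectory has the right law. The number of distinct pairs is at most $W$, is at most $A$ at the first step, and grows by a factor of at most $A$ per step.
\end{proof}

We call this a \emph{shared rollout} of length $T$.

\subsection{A Graph That Separates the Policies}

Our lower bounds use a graph on which the policies spread out about as fast as Lemma \ref{l:rollout} permits.

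\begin{lemma}\label{l:graph}
Let $S\ge32$. There are a deterministic transition graph on at most $3S/8$ states, with layers $0,\dots,J-1$ and a single root, and $K$ deterministic policies, with the following properties. The depth satisfies $J\le\lfloor S/4\rfloor$. Let $z_k(\ell)$ be the pair played by policy $k$ at step $\ell\in\{1,\dots,J\}$, that is, in layer $\ell-1$. Then each pair equals $z_k(\ell)$ for at most $34K/\bar w_\ell$ indices $k$, where $\bar w_\ell=w_\ell$ for $\ell<J$ and $\bar w_J=W$.
\end{lemma}

\begin{proof}
Let $R=\lfloor S/8\rfloor\ge S/16$, $h=\lfloor\log_AR\rfloor$ and $J=h+2\le\log_2S-1\le\lfloor S/4\rfloor$. Layer $t\le h$ consists of the residues modulo $A^t$, and layer $h+1$ of the residues modulo $R$. This gives at most $3R$ states. Action $a\in\{0,\dots,A-1\}$ in state $i$ of layer $t\le h$ leads to state $i+aA^t$ of the next layer, reduced modulo $R$ when $t=h$.

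Index the policies by $k=0,\dots,K-1$. In layer $t\le h$, policy $k$ plays the digit $\lfloor k/A^t\rfloor\bmod A$. For $\ell\le h+1$, the pair $z_k(\ell)$ determines $k\bmod A^\ell$, so it is used by at most $1+K/A^\ell\le2K/w_\ell$ policies.

Write $K=uA^{h+1}+v$ with $0\le v<A^{h+1}$. Since $A^{h+1}>R$, a state of the last layer receives at most $u\lceil A^{h+1}/R\rceil+\lceil v/R\rceil\le2K/R+1$ policies. Divide them evenly among its actions. Each pair then receives at most $32K/(SA)+2\le34K/W$ policies.
\end{proof}

In the hard instances, $\mu$ is the point mass at the root and all states outside the graph are absorbing. We call $n=2\lfloor S/4\rfloor$ of those states \emph{terminals}. Note that $S/4\le n\le S/2$ and $n\ge16$.

Let $N(z)$ be the expected number of queries at the pair $z$ in a given model, and let $N_\ell$ be its sum over the pairs of step $\ell$. Lemma \ref{l:graph} gives
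\begin{equation}\label{e:load}
\frac1K\sum_kN(z_k(\ell))\le\frac{34N_\ell}{\bar w_\ell}.
\end{equation}
We also use the chain rule for adaptive sampling. If $P$ and $P'$ differ only at $z$, the Kullback--Leibler divergence between the laws of the estimator's transcript is $N(z)\,\mathrm{KL}(P(\cdot|z)\|P'(\cdot|z))$, with $N(z)$ computed under $P$.

\section{Problem Formulation}\label{s:problem}

The estimator knows $\mu$, $\gamma$ and the policies, but not $P$. It makes at most $N$ queries, which may be adaptive and randomized, and outputs probability vectors $\hat d_1,\dots,\hat d_K$. The requirement of \cite{molaei} is that, for every $P$,
\begin{equation}\label{e:goal}
\Prob\big(D(\hat d_k\|d_k)>\sigma_D\big)\le\delta\qquad\text{for every }k\in[K].
\end{equation}
Let $N_{TV}$ and $N_2$ be the least $N$ for which this can be achieved for every $\mu$ and all $K$ policies, with $D=D_{TV}$ and $D=D_2$ respectively. We write
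\[
\sigma_{TV}=\sigma,\qquad\sigma_2=1+\eps,\qquad L=\ln(1/\delta),\qquad\Lambda_n=1+\frac{L}{\ln n},
\]
and assume $\delta\le1/100$ throughout. The answers are expressed through
\[
\Phi(\eta)=\sum_{t\ge1:\ \gamma^t\ge\eta}\gamma^tw_t,\qquad
\Psi(\eta)=H\max_{t\ge1:\ \gamma^t\ge\eta}\gamma^{2t}w_t,
\]
where an empty sum or maximum is zero.

\section{Range of the Error Threshold}\label{s:range}

Proposition 1 of \cite{molaei} asserts that no sample is needed once $\sigma_2\ge SA$. Its argument places the uniform distribution in the second slot of $D_2$, whereas \eqref{e:goal} has the unknown distribution there. The threshold for \eqref{e:goal} is set by the horizon instead.

\begin{proposition}
For $S\ge3$, we have $N_2=0$ if and only if $\sigma_2\ge H$.
\end{proposition}

\begin{proof}
Since $d_k\ge(1-\gamma)\mu$, we have $D_2(\mu\|d_k)\le H$. Conversely, start at a state $s_0$ whose actions all lead to an absorbing state, which is $x$ in one model and $y$ in another. Without queries, the output is accurate for both models with probability at least $1-2\delta>0$. Such an output must be the point mass at $s_0$, whose divergence is $H$.
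\end{proof}

As the threshold decreases, later time steps begin to matter. The argument $\eta$ of $\Phi$ and $\Psi$ records this. It has no effect on the rates once it is small:
\begin{equation}\label{e:sat}
\eta\le\gamma^{t_*}/2\quad\Longrightarrow\quad\Phi(0)/2\le\Phi(\eta)\le\Phi(0),\qquad\Psi(\eta)=\Psi(0).
\end{equation}
Indeed, the terms omitted from $\Phi(0)\ge\gamma^{t_*}HW$ sum to at most $\eta HW$, and $\gamma^{2t}w_t$ decreases for $t\ge t_*$.

\section{Bounds using Total Variation}\label{s:tv}

Let $\kappa=\min\{t_*,\,1+1/|\ln(\gamma^2A)|\}$. This is bounded by a constant unless $\gamma^2A$ is close to $1$.

\begin{theorem}\label{t:tv}
For $S\ge32$ and $0<\sigma\le1$,
\[
c\,\frac{S+L}{\sigma^2}\,\Psi(64\sigma)\ \le\ N_{TV}\ \le\ C\kappa^3\,\frac{S+L}{\sigma^2}\,\Psi(\sigma/2).
\]
\end{theorem}

\subsection{Upper Bound to the Number of Samples}

Let $T=\max\{t\ge0:\gamma^t\ge\sigma/2\}$. If $T=0$, output $\mu$, whose error is at most $\gamma<\sigma$. Otherwise define, for $1\le t\le T$,
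\[
a_t=(\gamma^{2t}w_t)^{1/3},\quad
G=\max_{t\le T}a_t+(1-\gamma)\sum_{t=1}^Ta_t,\quad
M=\frac{4(S+L)G^2}{\sigma^2},\quad
m_t=\Big\lceil M\Big(\frac{\gamma^t}{w_t}\Big)^{2/3}\Big\rceil.
\]
The sequence $m_t$ is nonincreasing. Run independent shared rollouts so that exactly $m_t$ of them have length at least $t$, and none is longer than $T$. Since $G\ge a_t$, the number inside the ceiling is at least $4\gamma^{2t}/\sigma^2\ge1$. The cost is therefore at most
\[
\sum_tm_tw_t\le2M\sum_ta_t\le2MHG=8(S+L)HG^3/\sigma^2.
\]
For $t<t_*$, the sequence $a_t$ is geometric with ratio $(\gamma^2A)^{1/3}$, so these terms sum to at most $3\kappa\max_ta_t$. For $t\ge t_*$ the ratio is $\gamma^{2/3}$, so these terms sum to at most $\frac32H\max_ta_t$. Hence $G\le6\kappa\max_ta_t$ and $HG^3\le216\kappa^3\Psi(\sigma/2)$, which gives the claimed cost.

Fix $k$. Let $p_t$ be the law of $s_t^k$, and let $\hat p_t$ be its empirical law over the $m_t$ rollouts. Output
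\[
\hat d_k=(1-\gamma+\gamma^{T+1})\mu+(1-\gamma)\sum_{t=1}^T\gamma^t\hat p_t.
\]
The error is at most $\gamma^{T+1}+Z/2$, where $Z=(1-\gamma)\sum_t\gamma^t\|\hat p_t-p_t\|_1$. Put $B=(1-\gamma)\sum_t\gamma^t/\sqrt{m_t}\le G/\sqrt M$. By Cauchy--Schwarz, $\E Z\le B\sqrt S$.

Order the rollouts by decreasing length. Changing the $i$-th changes $Z$ by at most $c_i=2(1-\gamma)\sum_t\gamma^t\mathbf 1\{i\le m_t\}/m_t$, and the triangle inequality gives $(\sum_ic_i^2)^{1/2}\le2B$. McDiarmid's inequality states that $\Prob(Z>\E Z+u)\le\exp(-2u^2/\sum_ic_i^2)$. So with probability at least $1-\delta$,
\[
Z\le B(\sqrt S+\sqrt{2L})\le G\sqrt{3(S+L)/M}\le\sigma.
\]
As $\gamma^{T+1}<\sigma/2$, the error is then at most $\sigma$. \qed

\subsection{Lower Bound to the Number of Samples}

Assume $\Psi(64\sigma)>0$, let $t$ attain the maximum, and put $\ell=\min\{t,J\}$. Then $\gamma^\ell\ge64\sigma$ and $H\gamma^{2\ell}\bar w_\ell\ge\Psi(64\sigma)$. Set $\nu=\gamma^\ell/(1+\gamma)$ and $\xi=16\sigma/\nu\le1/2$.

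Modify the graph of Lemma \ref{l:graph} at step $\ell$. Each pair $z$ of that step stays in its own state with probability $\gamma$, and moves to the terminal $x_i$ with probability $(1-\gamma)(1+\xi v_{z,i})/n$. Here $v_{z,2j}=-v_{z,2j-1}\in\{-1,0,1\}$. Summing over the exit time gives
\[
d_k(x_i)=\nu\,(1+\xi v_{z_k(\ell),i})/n.
\]

\emph{The term $S$.} We use Assouad's method \cite{tsybakov}. Draw all $v_{z,2j}$ independently and uniformly from $\{\pm1\}$. Guess $v_{z_k(\ell),2j}$ by the sign of $\hat d_k(x_{2j})-\hat d_k(x_{2j-1})$. If a fraction $f$ of the $n/2$ guesses for policy $k$ is wrong, then $D_{TV}(\hat d_k\|d_k)\ge f\nu\xi/2=8\sigma f$. Thus \eqref{e:goal} forces $\E f\le1/8+\delta\le1/4$.

Compare the transcript under $v$ with the transcript after the sign indexed by $(z_k(\ell),j)$ is flipped. On average over $v$, $k$ and $j$, their total variation distance is at least $1/2$. By the inequalities of Pinsker and Jensen, their average Kullback--Leibler divergence is at least $1/2$. The two transition rows have $\mathrm{KL}\le D_2-1\le16\xi^2/(Hn)$. The chain rule and \eqref{e:load} give
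\[
\frac12\le\frac{34N}{\bar w_\ell}\cdot\frac{16\xi^2}{Hn}.
\]

\emph{The term $L$.} Compare $v=0$ with a model in which the row $z_k(\ell)$ alone has all its entries in $\{\pm1\}$. The two occupancies of policy $k$ are at distance $8\sigma$. So $\hat d_k$ yields a test with both error probabilities at most $\delta$, and the transcripts have divergence at least $(1-2\delta)\ln\frac{1-\delta}{\delta}\ge L/2$. The rows have $\mathrm{KL}\le2\xi^2/H$. Averaging over $k$ under $v=0$ gives
\[
\frac L2\le\frac{34N}{\bar w_\ell}\cdot\frac{2\xi^2}{H}.
\]
Since $\xi\le32\sigma/\gamma^\ell$, the last two displays give $N\ge c(S+L)H\gamma^{2\ell}\bar w_\ell/\sigma^2$. \qed

\section{Bounds using R\'enyi Divergence}\label{s:renyi}

The empirical model used in \cite{molaei} cannot achieve a logarithmic dependence on $1/\delta$ in $D_2$. Suppose it uses $N_0$ queries per pair. Let the initial pair lead to an absorbing state $x$ with probability $2\delta/N_0$, and otherwise to another absorbing state. With probability at least $1-e^{-2\delta}>\delta$, the state $x$ is observed. In that case $D_2-1\ge\gamma(1-2\delta)^2/(2\delta N_0)$. So this estimator needs $N_0\ge\gamma/(3\delta\eps)$, and we first construct a different one.

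\subsection{An Estimator That Discards Accidental Visits}

Fix a probability vector $p$ on $n\ge2$ points. For a nonnegative vector $y$, let $\Delta(y)=\sum_i(y_i-p_i)^2/p_i$. All vectors below vanish almost surely where $p$ does, and we ignore those coordinates. A random probability vector $q$ with mean $p$ is called \emph{$m$-regular} if
\begin{equation}\label{e:regular}
\E\exp\big(m\langle f,q-p\rangle\big)\le\exp\Big(m\sum_ip_if_i^2\Big)\qquad\text{whenever }\|f\|_\infty\le1.
\end{equation}
The minimum of two such vectors fails with probability polynomially small in $n$.

\begin{lemma}\label{l:min}
There is an absolute constant $C_1\ge1$ with the following property. If $q,q'$ are $m$-regular and $\operatorname{Cov}(q_i,q_i')\le p_i/(nm)$ for all $i$, then their coordinatewise minimum $y$ satisfies
\[
\Prob\big(\Delta(y)>C_1n/m\big)\le2^{-10}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $B>1$, and call $i$ light if $p_i<1/(m\sqrt n)$. We have $(y_i-p_i)^2/p_i\le q_iq_i'/p_i+p_i$. So the light coordinates contribute at most $3\sqrt n/m$ to $\E\Delta(y)$. Their contribution to $\Delta(y)$ exceeds $Bn/m$ with probability at most $3/(B\sqrt n)$.

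On the other coordinates, let $V_i=\sqrt{m/p_i}\,(q_i-p_i)$, and define $V'$ from $q'$ in the same way. These coordinates contribute at most $(\|V\|_2^2+\|V'\|_2^2)/m$. Taking $f_i=u_i/\sqrt{mp_i}$ on them in \eqref{e:regular}, and $f_i=0$ elsewhere, gives
\[
\E e^{\langle u,V\rangle}\le e^{\|u\|_2^2}\qquad\text{whenever }\|u\|_\infty\le n^{-1/4}.
\]
Averaging over all sign patterns $u_i=\pm n^{-3/8}$ yields $\E\prod_i\cosh(n^{-3/8}V_i)\le\exp(n^{1/4})$. Since $\cosh x\ge e^{x^2/3}$ for $|x|\le1$, Markov's inequality gives
\[
\Prob\Big(\sum_iV_i^2\,\mathbf 1\{|V_i|\le n^{3/8}\}>3Bn\Big)\le e^{-(B-1)n^{1/4}}.
\]
Next, $X_i=n^{-1/4}|V_i|$ satisfies $\E e^{X_i}\le2e$, so $\E X_i^{10}\le2e\cdot10!$. If $|V_i|>n^{3/8}$, then $X_i^8>n$ and $V_i^2\le X_i^{10}/\sqrt n$. Therefore
\[
\Prob\Big(\sum_iV_i^2\,\mathbf 1\{|V_i|>n^{3/8}\}>Bn\Big)\le\frac{2e\cdot10!}{B\sqrt n}.
\]
The same two bounds hold for $V'$. For a large absolute $B$, the five failure probabilities sum to at most $2^{-10}n^{-1/2}$. Take $C_1=9B$.
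\end{proof}

\begin{lemma}\label{l:median}
Let $u\le1/16$. Suppose that fewer than $r$ of the nonnegative vectors $y^1,\dots,y^{4r}$ have $\Delta(y^j)>u$. Let $\bar y_i$ be the $2r$-th smallest of the numbers $y_i^j$. Then $\hat p=\bar y/\|\bar y\|_1$ satisfies $D_2(\hat p\|p)\le1+16u$.
\end{lemma}

\begin{proof}
For each $i$, at least $2r$ indices $j$ satisfy $|y_i^j-p_i|\ge|\bar y_i-p_i|$. At least $r$ of them have $\Delta(y^j)\le u$. Summing over $i$ gives $r\Delta(\bar y)\le4ru$. By Cauchy--Schwarz, $|\|\bar y\|_1-1|\le\sqrt{4u}\le1/2$. Finally,
$D_2(\hat p\|p)-1=\operatorname{Var}_p(\bar y/p)/\|\bar y\|_1^2\le4\Delta(\bar y)\le16u$.
\end{proof}

Our estimator takes $8r$ empirical distributions, forms the minima of consecutive pairs, and outputs the normalized median $\hat p$. If $\bar y=0$, the output is arbitrary.

\subsection{The Evidence Needed to Report a Rare State}

The next lemma will show that a rare state must be observed about $\Lambda_n$ times before it can safely be given mass.

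\begin{lemma}\label{l:evidence}
Let $Y$ be a nonnegative integer random variable. Let $\Prob,\Prob'$ be laws with $\Prob'(F)\ge\E[n^{-Y}\mathbf 1_F]$ for every event $F$, where $\E$ refers to $\Prob$. If some event $E$ has $\Prob(E)\ge1/4$ and $\Prob'(E)\le\delta$, then $\E Y\ge\Lambda_n/24$.
\end{lemma}

\begin{proof}
Let $j=\lceil\ln(1/(8\delta))/\ln n\rceil$, so that $n^{-(j-1)}>8\delta$. Then $\delta\ge\Prob'(E,\,Y<j)\ge8\delta\,\Prob(E,\,Y<j)$. Hence $\Prob(Y\ge j)\ge1/8$. Since $\delta\le1/100$, we have $j\ge\max\{1,L/(2\ln n)\}\ge\Lambda_n/3$.
\end{proof}

\subsection{Number of Samples with a Generative Model}

\begin{theorem}\label{t:renyi}
For $S\ge32$ and $0<\eps\le1$,
\[
c\,\frac{S\Lambda_S}{\eps}\,\Phi(200\eps)\ \le\ N_2\ \le\ C\,\frac{S\Lambda_S}{\eps}\,\Phi(\eps/4).
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Let $\eta=\eps/4$ and $m=\lceil48C_1S/\eps\rceil$. For $u\in(0,1]$, put $T(u)=\max\{t\ge0:\gamma^t\ge u\}$. A \emph{batch} consists of $m$ independent shared rollouts. The $i$-th has length $T(U_i)$, where $U_i$ is uniform on the $i$-th of $m$ equal subintervals of $(\eta,1]$.

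No rollout reaches a step $t$ with $\gamma^t<\eta$. At most $m\gamma^t+1\le2m\gamma^t$ rollouts reach any other step $t$. By Lemma \ref{l:rollout}, a batch always costs at most $2m\Phi(\eta)$ queries.

Fix $k$. Let $X_1,\dots,X_m$ be the final states of policy $k$ in a batch, let $q$ be their empirical distribution, and let $p=\E q$. Then $p$ is the law of $s_{T(U)}^k$ for $U$ uniform on $(\eta,1]$. For $U$ uniform on $(0,1]$ that law is $d_k$. Hence $p\le d_k/(1-\eta)$. For $\|f\|_\infty\le1$, independence gives
\[
\E e^{\sum_if(X_i)}\le\exp\Big(m\sum_sp_s(e^{f_s}-1)\Big)\le\exp\Big(m\sum_sp_s(f_s+f_s^2)\Big),
\]
so $q$ is $m$-regular.

Apply the estimator to $8r$ independent batches, with $r=\lceil2L/\ln S\rceil\le2\Lambda_S$. The same batches serve all policies, at total cost at most $16rm\Phi(\eta)$. By Lemma \ref{l:min}, the probability that $r$ or more of the $4r$ minima have $\Delta>\eps/48$ is at most $2^{4r}(2^{-10}S^{-1/2})^r\le\delta$. Otherwise, Lemma \ref{l:median} gives
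\[
D_2(\hat p\|d_k)\le\frac{D_2(\hat p\|p)}{1-\eta}\le\frac{1+\eps/3}{1-\eps/4}\le1+\eps.\qedhere
\]
\end{proof}

To match the whole sum $\Phi$, the hard instance must be difficult at every depth at once. We give each step its own terminals, in proportion to its share of the sum.

\begin{proof}[Proof of the lower bound]
\emph{The instance.} Assume $\Phi(200\eps)>0$ and take the graph of Lemma \ref{l:graph}. Call a step $\ell\le J$ active if $\gamma^\ell\ge200\eps$. Put $b_\ell=\gamma^\ell$ for $\ell<J$ and $b_J=H\gamma^J=\sum_{t\ge J}\gamma^t$. Then
\[
F:=\sum_{\ell\text{ active}}b_\ell\bar w_\ell\ \ge\ \Phi(200\eps).
\]
Assign disjoint sets of $n_\ell=\lfloor nb_\ell\bar w_\ell/F\rfloor$ terminals to the active steps, and put $n_\ell=0$ for the others. The number of assigned terminals is $n'\ge n-J\ge n/2$.

Let $\alpha=100\eps/n$. Every pair of step $\ell$ moves to each terminal of that step with probability $\alpha/b_\ell$. Otherwise it makes its \emph{default} move: it follows the graph if $\ell<J$, and stays in its own state if $\ell=J$. The exit probabilities $Q_\ell=n_\ell\alpha/b_\ell$ satisfy
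\[
\sum_{\ell<J}Q_\ell+HQ_J=\sum_\ell\frac{n_\ell\alpha}{\gamma^\ell}\le\frac{n\alpha}{200\eps}=\frac12.
\]
Under each of the $K$ policies, a terminal of step $\ell<J$ has occupancy $\alpha\prod_{j<\ell}(1-Q_j)$. A terminal of step $J$ has occupancy $\alpha\prod_{j<J}(1-Q_j)/(1+\gamma HQ_J)$. Thus
\[
\alpha/2\le d_k(x)\le\alpha\qquad\text{for every $k$ and every assigned terminal }x.
\]

\emph{Many terminals must be reported.} Fix $k$ and let $E_x=\{\hat d_k(x)\ge\alpha/4\}$. If $E_x$ fails, then $x$ contributes at least $d_k(x)/4\ge\alpha/8$ to $D_2-1$. If this happens for half of the assigned terminals, then $D_2-1\ge n\alpha/32>\eps$. So the average of $\Prob(E_x)$ over the assigned terminals is at least $(1-\delta)/2$. It follows that at least $n'/4\ge n/8$ of them have $\Prob(E_x)\ge1/4$.

\emph{Each report needs evidence.} Take such a terminal $x$, and let $\ell$ be its step. Define $P'$ by dividing the probability of the transition $z_k(\ell)\to x$ by $n$ and adding the difference to the default move. Under $P'$, the occupancy of $x$ for policy $k$ is at most $\alpha/n$. On $E_x$ we then have
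\[
D_2-1\ge\frac{(\alpha/8)^2}{\alpha/n}=\frac{100\eps}{64}>\eps,
\]
so $\Prob'(E_x)\le\delta$. Let $Y$ count the observed transitions $z_k(\ell)\to x$. No other transition is less likely under $P'$, so the likelihood ratio of every transcript is at least $n^{-Y}$. Lemma \ref{l:evidence} gives
\[
\frac{\alpha}{b_\ell}\,N(z_k(\ell))=\E Y\ge\frac{\Lambda_n}{24}.
\]

\emph{Summation.} All these expectations refer to the same model $P$. Sum over the terminals, average over $k$, and use \eqref{e:load} together with $n_\ell\le nb_\ell\bar w_\ell/F$:
\[
\frac{n\Lambda_n}{192}\le\sum_\ell\frac{n_\ell\alpha}{b_\ell}\cdot\frac{34N_\ell}{\bar w_\ell}\le\frac{34n\alpha}{F}\sum_\ell N_\ell\le\frac{3400\,\eps N}{F}.
\]
Since $n\ge S/4$ and $\Lambda_n\ge\Lambda_S$, the claim follows.
\end{proof}

\subsection{The Relationship between the Two Rates}

\begin{corollary}\label{c:rates}
Let $S\ge32$ and $\eps,\sigma\le\gamma^{t_*}/400$.
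\begin{enumerate}
\item[(a)] Up to absolute constants, $N_2$ equals $(S\Lambda_S/\eps)\sum_{t\ge1}\gamma^tw_t$.
\item[(b)] If $H\ge2t_*$, then up to absolute constants $N_2$ equals $HWS\Lambda_S/\eps$ and $N_{TV}$ equals $HW(S+L)/\sigma^2$.
\item[(c)] Let $\beta=\ln(1/\gamma)/\ln A$. Up to factors that depend only on $\gamma$, $A$ and $\delta$, the rates are as follows.
\[
\begin{array}{l|c|c}
 &\sigma^2N_{TV}&\eps N_2\\ \hline
\gamma>A^{-1/2}&SW^{1-2\beta}&SW^{1-\beta}\\
\gamma=A^{-1/2}&\text{between $S$ and }S\ln^3(2W)&SW^{1/2}\\
A^{-1}<\gamma<A^{-1/2}&S&SW^{1-\beta}\\
\gamma=A^{-1}&S&S\ln(2W)\\
\gamma<A^{-1}&S&S
\end{array}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{e:sat}, we may use $\Phi(0)$ and $\Psi(0)$ in Theorems \ref{t:tv} and \ref{t:renyi}. This gives (a).

In (b), $\gamma^{t_*}\ge1-t_*/H\ge1/2$, so $\Phi(0)$ and $\Psi(0)$ lie in $[HW/4,HW]$. Also $\kappa\le C$, because either $t_*\le2$, or $H\ge6$ and then $\gamma^2A\ge25/18$.

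For (c), note that $\Phi(0)=\sum_{1\le t<t_*}(\gamma A)^t+HW\gamma^{t_*}$, that $\gamma^{2t}w_t=(\gamma^2A)^t$ for $t<t_*$, and that $\gamma W^{-\beta}\le\gamma^{t_*}\le W^{-\beta}$.
\end{proof}

For example, with two actions, $\gamma=0.9$ and $K\ge S$, the exponents of $S$ are about $1.70$ for total variation and $1.85$ for R\'enyi divergence.

The saving persists for a simultaneous guarantee in total variation. Apply Theorem \ref{t:tv} to all $A^S$ deterministic policies, with failure probability $\delta A^{-S}$ for each. For fixed $\gamma$, $A$ and $\delta$ with $\gamma^2A\ne1$, order $S^{\max\{2-2\beta,1\}}/\sigma^2$ queries estimate all their occupancies at once. This is optimal in the range of Corollary \ref{c:rates}, since the policies of Lemma \ref{l:graph} are deterministic. For every reward in $[0,1]$, the policy with the best estimated return is then within $2\sigma H$ of optimal. So reward-free planning with a generative model takes subquadratically many queries in $S$ at every fixed discount, when the number of actions is fixed.

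\subsection{Number of Samples from a Single Trajectory}

In the setting that \cite{molaei} calls the known model, each policy is run along its own stationary trajectory, and the analysis uses only the spectral gap $\gamma_0=\min\{1-\lambda_2,1\}$. For a chain on $n$ points, the range stated there runs from order $nL/(\gamma_0\eps)$ to order $nL/(\gamma_0\eps^2)$ per policy. We consider an estimator that sees one trajectory of a stationary reversible chain, and knows only that its gap is at least $\gamma_0$.

\begin{theorem}
Let $n\ge32$ and $\eps\le1/200$. Up to absolute constants, a trajectory of length $n\Lambda_n/(\gamma_0\eps)$ is necessary and sufficient to estimate the stationary distribution $p$ with $\Prob(D_2(\hat p\|p)>1+\eps)\le\delta$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider the chain that redraws its state from $p$ with probability $\gamma_0$ and otherwise stays put. It is reversible with gap $\gamma_0$. Reveal the redraw times to the estimator; their law does not depend on $p$.

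Give $n-1$ points mass $\alpha=100\eps/n$ each, and give the last point the rest. If half of the light points receive $\hat p(x)<\alpha/4$, then $D_2-1\ge(n-1)\alpha/8>\eps$. So some light point $x$ has $\Prob(\hat p(x)\ge\alpha/4)\ge1/4$. Now reduce $p(x)$ to $\alpha/n$ and move the difference to the last point. The same event then implies $D_2-1\ge n\alpha/64>\eps$, so it has probability at most $\delta$. Lemma \ref{l:evidence}, with $Y$ the number of draws equal to $x$, gives $\alpha(1+\gamma_0N)\ge\Lambda_n/24$. Since $n/(2400\eps)\ge2$, it follows that $N\ge n\Lambda_n/(4800\gamma_0\eps)$.

\emph{Upper bound.} At each step, repeat the current observation with probability $1/2$ instead of reading the next one. The resulting kernel $P$ is positive semidefinite on $L^2(p)$. It satisfies $\|P-\Pi\|\le1-g$, where $g=\gamma_0/2$ and $\Pi$ is the projection onto constants. In this proof, unmarked norms and inner products are those of $L^2(p)$.

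Let $b=\lceil144C_1n/(g\eps)\rceil$, $m=gb/9\ge16C_1n/\eps$ and $r=\lceil4L/\ln n\rceil$. Apply the estimator to the empirical distributions of $8r$ blocks of length $b$, separated by gaps of length $b$. The total length is at most $16rb\le Cn\Lambda_n/(\gamma_0\eps)$.

We first check that each block is $m$-regular, by the operator method of \cite{lezaud}. Given $\|f\|_\infty\le1$, put $\varphi=(m/b)(f-\Pi f)$ and $h=e^\varphi-1$. Then $|h|\le2|\varphi|\le g/2$ and $0\le\langle1,h\rangle\le\|\varphi\|^2$. Moreover,
\[
\E\exp\Big(\sum_{t=1}^b\varphi(X_t)\Big)=\langle1,M^b1\rangle,\qquad M=P^{1/2}e^\varphi P^{1/2}\succeq0.
\]
Let $v$ be a unit vector with $\|v-\Pi v\|=s$. Then
\[
\langle v,Mv\rangle=\langle v,Pv\rangle+\langle h,(P^{1/2}v)^2\rangle
\le1-gs^2+\|\varphi\|^2+4s\|\varphi\|+\frac{gs^2}{2}\le1+\frac{9\|\varphi\|^2}{g}.
\]
So the expectation is at most $\exp(9b\|\varphi\|^2/g)\le\exp(m\|f\|^2)$, which is \eqref{e:regular}.

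Put $\theta=(1-g)^b\le e^{-9m}\le\min\{1/(nm),\,n^{-1/4}/32\}$. Distinct blocks satisfy $\operatorname{Cov}(q_i,q_i')\le\theta p_i$. Call a pair of blocks bad if its minimum has $\Delta>\eps/16$. By Lemma \ref{l:min}, this has probability at most $\rho=2^{-10}n^{-1/2}$.

The pairs are dependent, and we treat them as in the expander walk argument of \cite{aks}. For the stretch of trajectory that covers one pair, define
\[
(T\psi)(x)=\E[\mathbf 1_{\text{bad}}\,\psi(X_{\text{end}})\mid X_{\text{start}}=x].
\]
Then $\|T\|\le1$, and $\|\Pi T\|\le\sqrt\rho$ by Cauchy--Schwarz. Hence $\|P^uT\|\le\sqrt\rho+\theta\le n^{-1/4}/16$ for all $u\ge b$. By stationarity, the probability that $r$ specified pairs are all bad is $\langle1,P^{u_1}T\cdots P^{u_r}T1\rangle$ for some $u_1,\dots,u_r\ge b$. This is at most $(n^{-1/4}/16)^r$. A union bound over at most $2^{4r}$ choices gives $n^{-r/4}\le\delta$, and Lemma \ref{l:median} completes the proof.
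\end{proof}

\section{Conclusion}

We determined, up to absolute constants, the minimax cost of estimating the occupancies of $K$ given representatives to small R\'enyi error, both from a generative model and from reversible trajectories. With a generative model, the cost depends on how quickly the policies can separate, compared with how quickly the discount removes their mass. R\'enyi divergence weighs step $t$ by $\gamma^t$ and total variation weighs it by $\gamma^{2t}$. This is why the two problems have different exponents and different phase transitions.

Two gaps remain. Near $\gamma^2A=1$, our bounds for total variation differ by a factor of order at most $\ln^3(2W)$. For R\'enyi thresholds between $1+\gamma/200$ and $H$, we show that samples are needed but do not determine how many.

\begin{thebibliography}{99}
\bibitem{aks} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Deterministic simulation in LOGSPACE. \emph{STOC}, 1987.
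\bibitem{azar} M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning} 91, 2013.
\bibitem{bubeck} S. Bubeck and R. Munos. Open loop optimistic planning. \emph{COLT}, 2010.
\bibitem{chen} Y. Chen, A. Pacchiano and I. Ch. Paschalidis. Multiple-policy evaluation via density estimation. arXiv:2404.00195, 2024.
\bibitem{hsu} D. Hsu, A. Kontorovich, D. A. Levin, Y. Peres and C. Szepesv\'ari. Mixing time estimation in reversible Markov chains from a single sample path. arXiv:1708.07367, 2017.
\bibitem{jin} C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem{kearns} M. Kearns, Y. Mansour and A. Y. Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NIPS}, 1999.
\bibitem{lezaud} P. Lezaud. Chernoff-type bound for finite Markov chains. \emph{Annals of Applied Probability} 8, 1998.
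\bibitem{li} G. Li, Y. Yan, Y. Chen and J. Fan. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278, 2023.
\bibitem{louati} S. Louati. Estimation of discrete distributions with high probability under $\chi^2$-divergence. arXiv:2510.25400, 2025.
\bibitem{molaei} M. Molaei, M. Restelli, A. M. Metelli and M. Papini. Statistical analysis of policy space compression problem. arXiv:2411.09900, 2024.
\bibitem{mourtada} J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.
\bibitem{mutti} M. Mutti, S. Del Col and M. Restelli. Reward-free policy space compression for reinforcement learning. \emph{AISTATS}, 2022.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{papini} M. Papini, A. M. Metelli, L. Lupo and M. Restelli. Optimistic policy optimization via multiple importance sampling. \emph{ICML}, 2019.
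\bibitem{ridel} O. Ridel and A. Cohen. Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363, 2026.
\bibitem{russo} A. Russo and A. Pacchiano. Adaptive exploration for multi-reward multi-policy evaluation. arXiv:2502.02516, 2025.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\end{document}
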